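# A Short Proof of the Jacobian Error Bound for Gaussian ODE Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian ODE filters provide a cheap estimator $J$ for the Jacobian of their mean with respect to the parameters of the ODE. Kersting et al. (2020a) bound its error by a constant times the sum of the true sensitivity and the step size. Their argument rests on the global convergence theory of the filter. We show that no convergence theory is needed. One Grönwall argument, run once for the filter and once for the ODE, compares both sides of the inequality with a single matrix evaluated at the initial value. The resulting bound has an explicit constant and no step-size term. It holds for every step size, every measurement variance and any number of time points.

## 1. Introduction

Fitting an ordinary differential equation (ODE) to data by gradient-based methods requires the derivative of a numerical solution with respect to the parameter $\theta$. Kersting et al. (2020a) observed that the mean $\boldsymbol m_\theta$ of a Gaussian ODE filter comes with an estimator $J$ of its Jacobian $D\boldsymbol m_\theta$, assembled from quantities that the filter has already computed. Their main guarantee (their Theorem 2) is

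$$
\|J-D\boldsymbol m_\theta\|\le C(T)\big(\|\nabla_\theta x_\theta\|+h\big), \tag{1}
$$

where $x_\theta$ is the exact solution on $[0,T]$. It is stated for a compact parameter set, a measurement variance $R>0$ and sufficiently small step sizes $h$. The vector field is assumed to be linear in $\theta$, with bounded and Lipschitz first derivatives in the state, and $J$ may use at most $\bar N$ time points.

The original argument compares the derivatives of the filter with those of $x_\theta$, and therefore needs a discretization-error analysis. We avoid this comparison. Let $F_0$ be the $\theta$-derivative of the vector field at the initial value. The error of $J$ is *at most* a multiple of $|F_0|$, because the filter is an explicit scheme with weights of size $O(h)$. The true sensitivity is *at least* a multiple of $|F_0|$, because it leaves zero with velocity $F_0$. Together, these facts give (1).

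**Contributions** *Firstly*, we prove (1) from three lemmas of a few lines each (Supplement B). Beyond the definition of the filter, they use only calculus and the variational equation of an ODE. *Secondly*, the same proof gives a stronger result (Theorem 2). It removes the summand $h$, the restrictions on $h$ and $R$, the cap $\bar N$, and the Lipschitz condition on the derivatives. It also bypasses an invalid lemma in the original argument (Section 5).

## 2. Problem Setting

Let $x_\theta:[0,T]\to\mathbb R^d$ solve

$$
\dot x(t)=f(x(t),\theta),\qquad x(0)=x_0, \tag{2}
$$

where $\theta$ lies in a compact set $\Theta\subset\mathbb R^n$.

**Assumption 1.** $f(x,\theta)=F(x)\theta$, where $F=[f_1,\dots,f_n]:\mathbb R^d\to\mathbb R^{d\times n}$ is continuously differentiable.

We put $F_0:=F(x_0)$. The step size is $h=T/N$, and the data times $t_i=l_ih\in[0,T]$, $i=1,\dots,M$, lie on the grid. The symbol $D$ denotes the Jacobian with respect to $\theta$.

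We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. If $A$ consists of one block $A_i\in\mathbb R^{d\times n}$ per data time, then $\|A\|:=\max_i|A_i|$. Any other fixed norm on $\mathbb R^{Md\times n}$ is equivalent to this one.

## 3. Jacobians by Gaussian ODE Filtering

### 3.1 The Filtering Mean

We use the filter in its Gaussian-process form (Kersting et al., 2020a, Supplement B). The prior is the integrated Brownian motion

$$
X(t)=x_0+tf(x_0,\theta)+\sigma_{\rm dif}\int_0^tW(s)\,ds .
$$

At the node $s_j=jh$, the filter evaluates $f(\cdot,\theta)$ at its predictive mean $p_j$. It treats the result as an observation of $\dot X(s_j)$ with variance $R\ge0$. The constants $R$ and $\sigma_{\rm dif}>0$ do not depend on $\theta$, and we set $r:=R/\sigma_{\rm dif}^2$.

For $t\ge s_l$, the regression weights $w_j=w_j(l,t)$ of $X(t)$ on the first $l$ observations solve the positive definite system

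$$
\sum_{k=1}^l\min(s_j,s_k)\,w_k+r\,w_j=ts_j-\tfrac12s_j^2,\qquad j=1,\dots,l. \tag{3}
$$

The corresponding conditional mean is

$$
\mu_l(t)=x_0+\Big(tF_0+\sum_{j=1}^lw_j(l,t)\,Y_j\Big)\theta,\qquad Y_j:=F(p_j)-F_0. \tag{4}
$$

The predictive and filtering means are $p_l:=\mu_{l-1}(lh)$ and $m_\theta(lh):=\mu_l(lh)$, so (4) is an explicit recursion.

The *kernel prefactor* $K$ has entries $K_{ij}=w_j(l_i,t_i)$ for $j\le l_i$, and $K_{ij}=0$ otherwise. The Jacobian estimator $J=KY$ and the *drift term* $B$ have the blocks

$$
J_i:=\sum_jK_{ij}Y_j,\qquad B_i:=t_iF_0. \tag{5}
$$

The vector $\boldsymbol m_\theta$ stacks the means $m_\theta(t_i)=x_0+(B_i+J_i)\theta$.

### 3.2 Decomposition of the True Jacobian

The following identity is Theorem 1 of Kersting et al. (2020a), with the drift term included.

**Theorem 1.** *Under Assumption 1, all $p_j$ and $\mu_l(t)$ are continuously differentiable in $\theta$. With $S_j:=\partial_xf(p_j,\theta)\,Dp_j$, we have*

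$$
D\mu_l(t)=tF_0+\sum_{j=1}^lw_j(l,t)\,(Y_j+S_j). \tag{6}
$$

*In particular, $D\boldsymbol m_\theta=B+J+KS$, where $(KS)_i:=\sum_jK_{ij}S_j$.*

*Proof.* See Supplement A. ∎

The formula for $\boldsymbol m_\theta$ printed in Kersting et al. (2020a, eq. (10)) omits $B\theta$. The error of $J$ is therefore $KS$ relative to that formula, and $B+KS$ relative to the mean that the filter computes. We bound both.

## 4. Bound on Approximation Error of $J$

We need one further hypothesis, which is part of Assumption 2 of Kersting et al. (2020a).

**Assumption 2.** The first derivatives of $F$ are bounded. Thus there is an $L$ with $|F(x)-F(x')|\le L|x-x'|$ for all $x,x'$.

Under Assumptions 1 and 2, the solution of (2) exists on $[0,T]$ and is differentiable in $\theta$. Its sensitivity $Z(t):=Dx_\theta(t)$ solves the classical variational equation (Hartman, 1964, Chapter V)

$$
\dot Z=F(x_\theta)+\partial_xf(x_\theta,\theta)\,Z,\qquad Z(0)=0. \tag{7}
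$$

We set

$$
\|\nabla_\theta x_\theta\|:=\max_{0\le t\le T}|Z(t)|,\qquad a:=L\max_{\theta\in\Theta}|\theta|.
$$

**Theorem 2.** *Under Assumptions 1 and 2, for all $\theta\in\Theta$, all $R\ge0$ and all step sizes $h=T/N$,*

$$
\|J-D\boldsymbol m_\theta\|\le2(1+5aT)\,e^{3aT}\,\|\nabla_\theta x_\theta\|, \tag{8}
$$

$$
\|KS\|\le2(1+5aT)\,(e^{3aT}-1)\,\|\nabla_\theta x_\theta\|. \tag{9}
$$

*In particular, (1) holds for both versions of $\boldsymbol m_\theta$, with a constant that depends only on $aT$.*

*Proof.* See Supplement B. ∎

The original statement leaves open at which times $\nabla_\theta x_\theta$ is measured and how the $\bar N$ time points are used. Supplement C shows that the maximum over the grid suffices, and that for $d=1$ (the case written out by Kersting et al.) the bound holds at each data time separately. It also treats estimators restricted to $\bar N$ points.

Theorem 2 says that the error of $J$, relative to the true sensitivity, is bounded. It need not be small: for $\dot x=\theta$ we have $J=0$, while $Dm_\theta(t)=Z(t)=t$. The estimator $B+J$ is equally cheap, and by (9) its relative error is $O(aT)$ as $aT\to0$.

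## 5. Related and Future Work

Three lines of research bear on this note.

**Gaussian ODE filters** The estimator, its decomposition and the bound (1) are due to Kersting et al. (2020a). Theirs is the only earlier argument for (1) that we know of. Later work, such as Tronarp et al. (2022), develops other filter-based likelihoods.

The original argument uses five lemmas and the global convergence theorem of Kersting et al. (2020b, Theorem 6.7 in the preprint numbering). It passes from convergence of the means to convergence of their derivatives through its Lemma 4. That lemma asserts that a bound $g(h,\lambda)=O(h)$, uniform in $\lambda$, is inherited by $\partial_\lambda g$. This is false in general. Take $g(h,\lambda)=h\sin(\lambda/\sqrt h)$, extended by zero at $h=0$. Both $g$ and $\partial_\lambda g$ are continuous on $[0,1]\times[-1,1]$, and $|g|\le h$, but $\partial_\lambda g(h,0)=\sqrt h$. Our proof uses neither these lemmas nor the convergence theorem.

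**Bayesian quadrature** The solutions of (3) are Bayesian quadrature weights for the Brownian motion kernel. For $R=0$ and $t=s_l$ they give the trapezoidal rule (Diaconis, 1988); see Schober et al. (2019) for the corresponding fact about ODE filters. Karvonen et al. (2019) study the signs and sizes of noise-free weights and their role in stability. Our Lemma 3 handles all $R\ge0$ by two standard devices: differencing makes the Brownian system tridiagonal, and a diagonally dominant system obeys a maximum principle (cf. Varah, 1975).

**Sensitivity analysis** Estimating parameter derivatives by integral inequalities goes back to Grönwall (1919). Lemmas 4 and 5 are a discrete and a continuous instance of his argument. What shortens the proof is that we use the second instance for a *lower* bound, so that the filter never has to be compared with the exact solution.

### Future Work

Lemma 3 is specific to once-integrated Brownian motion. For any other explicit scheme of the form (4) with $\theta$-independent weights of size $O(h)$, the remaining steps apply with different constants. It would be useful to know which smoother priors admit such a weight bound uniformly in $R$.

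## 6. Concluding Remarks

The error bound for $J$ follows from the stability of the filter and does not depend on its convergence. Measuring both sides against $|F_0|$ gives a short proof, an explicit constant and weaker hypotheses.

## Supplement A. Proof of Theorem 1

*Proof.* The weights do not depend on $\theta$, so differentiability follows from (4) by induction on $l$. Since $Y_j\theta=f(p_j,\theta)-F_0\theta$, the chain rule gives $D(Y_j\theta)=Y_j+S_j$. Differentiating (4) now yields (6). The last claim is the case $(l,t)=(l_i,t_i)$. ∎

## Supplement B. Proof of Theorem 2

We bound the weights in B.1, the filter from above in B.2, and the true sensitivity from below in B.3. The bounds are combined in B.4.

Fix $\theta\in\Theta$. By Assumption 2, $f(\cdot,\theta)$ is $a$-Lipschitz, and for all $U,V\in\mathbb R^{d\times n}$,

$$
p=x_0+V\theta\quad\Longrightarrow\quad|F(p)-F_0|+|\partial_xf(p,\theta)\,U|\le a\,(|V|+|U|). \tag{10}
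$$

### B.1 Bound on the Weights

**Lemma 3.** *Let $r\ge0$ and $0=s_0<s_1<\dots<s_l\le t$, where $t-s_l$ and all $s_j-s_{j-1}$ are at most $h$. Then the solution of (3) satisfies $|w_j|\le\frac32h$ for all $j$.*

*Proof.* With $w_0:=0$, equation (3) also holds for $j=0$. For $1\le j\le l$, put

$$
\Delta_j:=\frac{w_j-w_{j-1}}{s_j-s_{j-1}},\qquad c_j:=\frac{s_{j-1}+s_j}2 .
$$

Subtracting equation $j-1$ from equation $j$ and dividing by $s_j-s_{j-1}$ gives

$$
\sum_{k=j}^lw_k+r\Delta_j=t-c_j .
$$

This remains true for $j=l+1$ if we set $\Delta_{l+1}:=0$ and $c_{l+1}:=t$. Taking differences once more,

$$
w_j+r(\Delta_j-\Delta_{j+1})=c_{j+1}-c_j\in\big[0,\tfrac32h\big],\qquad j=1,\dots,l.
$$

Choose $j\ge1$ with $|w_j|$ maximal. Then $w_j\Delta_j\ge0\ge w_j\Delta_{j+1}$, so multiplying by $w_j$ gives $w_j^2\le\frac32h|w_j|$. ∎

### B.2 Upper Bound on $Y$ and $S$

**Lemma 4.** *For every grid time $t=lh$,*

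$$
\tfrac32h\sum_{j=1}^l\big(|Y_j|+|S_j|\big)\le(e^{3at}-1)\,t|F_0|.
$$

*Proof.* For $0\le i\le l$, let

$$
u_i:=t|F_0|+\tfrac32h\sum_{j=1}^i\big(|Y_j|+|S_j|\big).
$$

Let $1\le i\le l$. By (4), (6) and Lemma 3, we have $p_i=x_0+V\theta$ with $|V|\le u_{i-1}$, and also $|Dp_i|\le u_{i-1}$. Hence (10) gives

$$
|Y_i|+|S_i|\le2a\,u_{i-1}. \tag{11}
$$

Thus $u_i\le(1+3ah)\,u_{i-1}$, and so $u_l\le e^{3at}u_0$. Subtracting $u_0=t|F_0|$ gives the claim. ∎

### B.3 Lower Bound on the Sensitivity

**Lemma 5.** *If $0<\tau\le T$ and $5a\tau\le1$, then $\tau|F_0|\le2|Z(\tau)|$.*

*Proof.* Put $y:=F(x_\theta)-F_0$ and $q:=\partial_xf(x_\theta,\theta)Z$. Integrating (2) and (7) gives

$$
x_\theta(t)=x_0+\Big(tF_0+\int_0^ty\,ds\Big)\theta,\qquad Z(t)=tF_0+\int_0^t(y+q)\,ds .
$$

Let $u(t):=\tau|F_0|+\int_0^t(|y|+|q|)\,ds$. By (10), $\dot u\le2au$ on $[0,\tau]$. Hence $u(\tau)\le e^{2/5}u(0)\le\frac32u(0)$, and

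$$
|Z(\tau)-\tau F_0|\le u(\tau)-u(0)\le\tfrac12\tau|F_0|.
$$

The triangle inequality gives the claim. ∎

### B.4 Proof of Theorem 2

*Proof.* Lemma 3, Lemma 4 with $t=T$, and Theorem 1 give

$$
\|KS\|\le(e^{3aT}-1)\,T|F_0|,\qquad\|J-D\boldsymbol m_\theta\|\le\|B\|+\|KS\|\le e^{3aT}\,T|F_0|.
$$

Lemma 5 with $\tau=T/(1+5aT)$ gives

$$
T|F_0|\le2(1+5aT)\,\|\nabla_\theta x_\theta\|.
$$

This proves (8) and (9). ∎

## Supplement C. Other Readings of the Original Statement

This supplement is not needed for Theorem 2.

### C.1 Sensitivities on the Grid

Let $\tau_0:=T/(1+5aT)$. If $h\le\tau_0$, then $[\tau_0/2,\tau_0]$ contains a grid point, which we may use as $\tau$ in B.4. Hence (8) and (9) hold with $\max_j|Z(jh)|$ in place of $\|\nabla_\theta x_\theta\|$, at the cost of a factor of 2.

### C.2 Sensitivities at a Single Time

**Lemma 6.** *If $d=1$, then $t|F_0|\le(1+at)\,e^{at}\,|Z(t)|$ for all $t\in[0,T]$.*

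*Proof.* Fix $t>0$. For $0\le s\le t$, let

$$
\phi(s):=\exp\int_s^t\partial_xf(x_\theta(v),\theta)\,dv\ \ge\ e^{-at}.
$$

Solving (7) gives $Z(t)=\int_0^t\phi\,F(x_\theta)\,ds$. Differentiating (2) in time shows that $\phi(s)\dot x_\theta(s)=\dot x_\theta(t)$. Therefore $Z(t)\theta=t\,\dot x_\theta(t)$, and

$$
|x_\theta(s)-x_0|\le te^{at}|\dot x_\theta(t)|\le e^{at}|\theta|\,|Z(t)|.
$$

So $y=F(x_\theta)-F_0$ satisfies $|y|\le ae^{at}|Z(t)|$ on $[0,t]$. Now divide the identity

$$
\Big(\int_0^t\phi\,ds\Big)F_0=Z(t)-\int_0^t\phi\,y\,ds
$$

by $\int_0^t\phi\,ds\ge te^{-at}$. This gives $|F_0|\le(t^{-1}+a)\,e^{at}|Z(t)|$. ∎

For $d=1$, Theorem 1 and Lemmas 3, 4 and 6 with $t=t_i$ therefore yield

$$
\max\big\{|J_i-Dm_\theta(t_i)|,\ |(KS)_i|\big\}\le(1+at_i)\,e^{4at_i}\,|Z(t_i)|.
$$

So in the scalar case, (1) holds when the sensitivity is measured only at the data times. Using Lemma 6 with $t=T$ in B.4 shows the same for the final time alone.

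Lemma 6 has no analogue for $d=2$. Let $\Omega$ be the rotation by $\pi/2$, and take $f(x,\theta)=\theta_1\Omega x+\theta_2e_1$, $x_0=0$ and $\theta=(2\pi,0)$. Then $Z(1)=0$, although $F_0\ne0$.

### C.3 Estimators with at Most $\bar N$ Time Points

Suppose that the estimator uses a prefactor $\tilde K$ whose $i$-th row involves at most $\bar N$ of the nodes up to $t_i$. The row may be obtained by discarding entries of $K$, or by solving (3) on the retained nodes. In both cases, Lemma 3 with $T$ in place of $h$ gives $|\tilde K_{ij}|\le\frac32T$. By (11) with $t=t_i$,

$$
|(\tilde KY)_i|+|(\tilde KS)_i|\le3\bar NaT\,e^{3at_i}\,t_i|F_0|.
$$

Moreover, $|Dm_\theta(t_i)|\le e^{3at_i}t_i|F_0|$ by (6) and Lemmas 3 and 4. The $i$-th blocks of both $\tilde KY-D\boldsymbol m_\theta$ and $\tilde KS$ thus have norm at most

$$
(1+3\bar NaT)\,e^{3at_i}\,t_i|F_0|.
$$

The lower bounds on the sensitivity in B.4, C.1 and C.2 now give (1), with a constant that also depends on $\bar N$, as the original one does.

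Finally, suppose that the filter itself conditions on at most $\bar N$ nodes. Then the recursion in Lemma 4 has at most $\bar N$ steps, with $T$ in place of $h$. The proof of Theorem 2 applies with $(1+3aT)^{\bar N}$ in place of $e^{3aT}$.
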